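# Finite Sample Characterization of Average-Reward $Q$-Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which function classes allow sample-efficient average-reward control from a single trajectory, with no contraction, mixing, coverage or Bellman completeness assumption. We give two characterizations, each up to a constant factor in the accuracy $\epsilon$. (i) For every finite class containing the optimal action-value function, the sample complexity is at least a convex-geometric quantity that we call the commutation number. It is at most polynomial in this number, in $1/\epsilon$ and in the logarithm of the class size. (ii) For an arbitrary, possibly misspecified class used with known offsets, the sample complexity of earning the best average reward that the class certifies lies between $(k+L)/\epsilon^2$ and $kL/\epsilon^2$, up to logarithmic factors. Here $k$ is the tropical rank of the class and $L$ is its Littlestone dimension. The main obstacle is that the Bellman operator neither contracts nor preserves the class. For (i), we use an infimal convolution that yields either a learning rule or a family of hard MDPs. For (ii), we choose the free additive constants of the value functions by a descending-price auction.

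## 1 Introduction

The average-reward criterion is the standard objective for systems that run indefinitely, such as queueing networks and inventories [2]. Their state spaces are usually too large for a table, and they cannot be restarted at will. A reinforcement learning (RL) algorithm for them must therefore use function approximation and learn from one trajectory.

Zhang, Zhang and Maguluri [1] gave finite sample guarantees for two parts of this problem: policy evaluation with linear features, and synchronous tabular control under a span contraction assumption. They asked whether contraction is necessary. Later work has removed it in the tabular case [3, 4]. For control with general function approximation, known guarantees impose conditions that tie the function class to the unknown dynamics [6, 7].

The basic modelling assumption is *realizability*: the class contains the optimal action-value function $Q^*$. This suffices for state aggregation [10], but not for linear features [8, 9]. *For which function classes is it enough to represent $Q^*$, and how much data is then needed?*

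We answer this question for (i) every finite class under exact realizability, and (ii) every class, finite or infinite, in a model that allows misspecification.

### 1.1 Contributions and Summary of Our Techniques

To our knowledge, these are the first necessary and sufficient conditions for sample-efficient average-reward control that depend on the function class alone.

**Realizable Results.** The commutation number $\mathrm{com}_\epsilon(\mathcal F)$ measures how sensitive a convex summary of the hypotheses must be if it is to nearly commute with maximization over actions. Its definition involves no MDP. The minimax sample complexity $n(\epsilon)$ satisfies
$$\mathrm{com}_\epsilon(\mathcal F)\ \le\ n(\epsilon)\ \le\ \tilde{\mathcal O}\big(\mathrm{com}_{\epsilon/6}(\mathcal F)^4\,\epsilon^{-4}\log|\mathcal F|\big).$$
The lower bound holds even if the transition kernel and the optimal average reward are known. Thus a class that is efficiently learnable under all known dynamics is also efficiently learnable under unknown dynamics.

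**Realizable Analysis.** We act greedily with respect to the summary. By convexity, a weighted average of the hypotheses' TD errors telescopes along the trajectory. For the converse, we adapt the infimal convolution modulo constants of [1] to construct a candidate summary. If it fails to commute, its minimizers define the transitions of MDPs in which every algorithm loses reward.

**Misspecified Results.** The benchmark here is the best average reward certified by a member of the class. A class is learnable if and only if its tropical rank and its Littlestone dimension are finite at every small scale. The approximation error is the span distance from $Q^*$ to the class, with factor one. For a finite class of tropical rank $k$, the regret is $\tilde{\mathcal O}(\sqrt{kT\log|\mathcal F|})$.

**Misspecified Analysis.** As emphasized in [1], value functions are defined only up to additive constants. We treat these constants as decision variables. An auction shifts the hypotheses so that, at every feature, a $1/(2k)$ fraction of them is close to their upper envelope. We act greedily with respect to the envelope and charge its TD error to those hypotheses.

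### 1.2 Related Literature

**Average-Reward Control.** Tabular $Q$-learning has finite-time guarantees under reachability [3] and weak communication [4]. The tabular minimax rate with a generative model is known [5]. With function approximation, [6] uses linear MDP structure or mixing and excitation conditions, and [7] uses a completeness condition and an eluder-type coefficient.

**Learning from Realizability.** Exponential lower bounds for linear $Q^*$ appear in [8, 9]. Positive results cover state aggregation [10], jointly linear $Q^*$ and $V^*$ [11], and coverable MDPs with resets [12]. Soft fitted $Q$-iteration converges without completeness when occupancy ratios can be estimated [13].

**General Complexity Measures.** Bellman rank [14] and bilinear rank [11] are sufficient conditions, based on telescoping TD errors along trajectories. The decision-estimation coefficient [15] gives upper and lower bounds for classes of episodic models, and its value-based versions [16, 17] give upper bounds. Our lower bound shares with [15] the comparison to a reference model. Algorithm 1 is in the spirit of exploration by optimization [19]. For policy classes, the spanning capacity characterizes learning with a generative model but not online learning [18].

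**Convex and Tropical Geometry.** Our summaries are convex risk measures [20] without the monotonicity axiom. Tropical rank was introduced in [21], and its description by strict inequalities is classical [22]. Our scale-sensitive version resembles a one-sided star number [24]. Lemma 2(a) bounds a quantity akin to the maximin volume of [25], and the proof of Lemma 2(b) follows the pattern of multi-item auctions [23].

**Others.** For infinite classes we use Littlestone's standard optimal algorithm [26], its conversion into experts [27], a dimension with tolerance as in [28], and a splitting step modelled on [29].

## 2 The Average-Reward Problem Setting

An MDP has a countable state space $\mathcal S$ and a finite action set at each state. At time $t$ the agent sees $S_t$, takes $A_t$, and observes a reward $R_t\in[-1,1]$ and the next state $S_{t+1}$. Their law depends on the past only through $(S_t,A_t)$. The mean reward is $\mathcal R(s,a)$ and the transition kernel is $p$. There are no resets.

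Let $e$ be the all-ones vector and $\mathrm{sp}(Q):=\sup Q-\inf Q$. The Bellman operator and the optimality equation are
$$H(Q)(s,a):=\mathcal R(s,a)+\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a'),\qquad H(Q^*)=Q^*+r^*e. \tag{2.1}$$
If (2.1) has a bounded solution, then $r^*\in[-1,1]$ is the optimal average reward from every state [2].

Fix a family of MDPs, each with a benchmark $r$. Its *sample complexity* is the least $T_0$ such that, for every $T\ge T_0$, some algorithm satisfies
$$\mathbb E\Big[\frac1T\sum_{t=1}^T R_t\Big]\ge r-\epsilon \tag{2.2}$$
in every MDP of the family and from every initial state.

Our hypotheses take values in $[0,1]$. The upper bounds apply to hypotheses of span $B\ge1$ after shifting them and dividing all values and rewards by $B$. Throughout, $C$ and $c$ without subscripts or arguments denote positive universal constants.

## 3 Realizable Control: The Commutation Number

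### 3.1 Problem Formulation

In this section $\mathcal S$ and $\mathcal A$ are finite sets of arbitrary size, and $\mathcal F$ is a finite class of functions $\mathcal S\times\mathcal A\to[0,1]$.

**Assumption 1.** *Some $f^*\in\mathcal F$ solves (2.1).*

Let $n(\epsilon)$ be the sample complexity of all MDPs on $(\mathcal S,\mathcal A)$ satisfying Assumption 1, with benchmark $r^*$. Write $V_f(s):=\max_af(s,a)$, and collect the predictions of all hypotheses in the vectors
$$\mathbf Q(s,a):=(f(s,a))_{f\in\mathcal F},\qquad \mathbf V(s):=(V_f(s))_{f\in\mathcal F}.$$
For a distribution $w$ on $\mathcal F$, let $\|y\|_w:=\sum_fw(f)|y(f)|$.

**Definition 1.** *A $(w,K,\epsilon)$-summary is a convex function $\Lambda:\mathbb R^{\mathcal F}\to\mathbb R$ such that*

1. *$\Lambda(y+\alpha e)=\Lambda(y)+\alpha$ for all $y$ and $\alpha\in\mathbb R$;*
2. *$|\Lambda(y)-\Lambda(y')|\le K\|y-y'\|_w$ for all $y,y'$;*
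3. *$\Lambda(\mathbf V(s))\le\max_a\Lambda(\mathbf Q(s,a))+\epsilon$ for all $s$.*

*The commutation number $\mathrm{com}_\epsilon(\mathcal F)$ is the least integer $K\ge1$ such that every $w$ has a $(w,K,\epsilon)$-summary.*

The $w$-mean satisfies the first two properties with $K=1$, but usually not the third. Evaluation at the heaviest hypothesis satisfies all three with $K=|\mathcal F|$.

### 3.2 $Q$-Learning with a Convex Summary

By properties 1 and 2, at every $y$ there is a *subgradient density* $u$ satisfying
$$\Lambda(y')\ge\Lambda(y)+\mathbb E_w[u\,(y'-y)]\ \text{ for all }y',\qquad \mathbb E_w[u]=1,\qquad |u|\le K. \tag{3.1}$$
Algorithm 1 uses $u$ to weight the TD errors. It tries targets $\rho$ for the average reward in decreasing order, one *run* per target. The *shortfall* of a run is the sum of $\rho-R_t$ over its steps so far.

---

**Algorithm 1:** $Q$-learning with a convex summary

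**Input:** $\epsilon\in(0,1]$ and $K=\mathrm{com}_\epsilon(\mathcal F)$. Set $m=\lceil K/\epsilon\rceil$, $\eta=\epsilon/(9K^2m)$ and $\Gamma=\eta^{-1}\log(2|\mathcal F|/\epsilon)+2m$.

For each target $\rho=1,\,1-\epsilon/K,\,1-2\epsilon/K,\dots$ in $[-1,1]$, start with $w$ uniform and repeat the following block.

1. Choose a $(w,K,\epsilon)$-summary $\Lambda$.
2. For $m$ steps, play $A_t\in\arg\max_a\Lambda(\mathbf Q(S_t,a))$. Let $u_t$ be a subgradient density at $\mathbf Q(S_t,A_t)$, and let $\delta_t(f)=R_t-\rho+V_f(S_{t+1})-f(S_t,A_t)$.
3. Let $Y(f)=\sum_tu_t(f)\delta_t(f)$, summed over the block. Multiply $w(f)$ by $\exp(\eta Y(f))$ and normalize.

Move to the next target, if there is one, as soon as the shortfall after $t$ steps of the run exceeds $4\epsilon t+\Gamma$.

---

### 3.3 Finite-Time Bounds

The following pathwise inequality replaces contraction.

**Lemma 1.** *In every completed block, $\mathbb E_w[Y]\le\sum_t(R_t-\rho)+2m\epsilon$.*

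*Proof.* By (3.1), the greedy choice of $A_t$, and property 3,
$$\mathbb E_w[u_t\delta_t]\le R_t-\rho+\Lambda(\mathbf V(S_{t+1}))-\Lambda(\mathbf Q(S_t,A_t))\le R_t-\rho+\Lambda(\mathbf V(S_{t+1}))-\Lambda(\mathbf V(S_t))+\epsilon.$$
By property 2, the $\Lambda$ terms telescope to at most $K\le m\epsilon$. $\square$

We now state the first main result. Its proof is in Appendices A.1 and A.2.

**Theorem 1.** *Let $\mathcal F$ be any finite class, $\epsilon\in(0,1]$ and $K=\mathrm{com}_\epsilon(\mathcal F)$.*

*(a) Under Assumption 1, Algorithm 1 satisfies, for all $T$,*
$$Tr^*-\mathbb E\sum_{t=1}^TR_t\le5\epsilon T+\frac{CK^4\log(2|\mathcal F|/\epsilon)}{\epsilon^3}.$$

*(b) For every $1\le T<K$ there are a kernel $p$, an initial state, and MDPs $\{M_f\}_{f\in\mathcal F}$ with kernel $p$, $Q^*=f$ and $r^*=0$, such that every algorithm violates (2.2) in some $M_f$. This includes algorithms that are told $p$.*

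*Consequently, $n(\epsilon)\ge K$ and $n(6\epsilon)\le CK^4\epsilon^{-4}\log(2|\mathcal F|/\epsilon)$.*

**Corollary 1.** *Let $n_{\rm known}(\epsilon)$ be the sample complexity when the agent is told $p$ and $r^*$. Then*
$$n(6\epsilon)\le C\,n_{\rm known}(\epsilon)^4\,\epsilon^{-4}\log(2|\mathcal F|/\epsilon).$$

Bounding the commutation number requires no analysis of a learning process, as the next proposition illustrates. See Appendix A.3 for the proof.

**Proposition 1.**

*(a) If $e$ and the vectors $\mathbf Q(s,a),\mathbf V(s)$ span a space of dimension $d$, then $\mathrm{com}_0(\mathcal F)\le d$.*

*(b) Every class satisfies $\mathrm{com}_\epsilon(\mathcal F)\le\lceil|\mathcal A|^{1/\epsilon}\rceil$.*

*(c) There is a class of $N=\lfloor\exp(d/256)\rfloor$ functions, affine in $d$ features, with $\mathrm{com}_{1/4}(\mathcal F)\ge N/4$.*

Parts (a) and (c) give average-reward counterparts of the positive result of [11] and the negative results of [8, 9].

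## 4 Misspecified Control: Tropical Rank

### 4.1 Problem Formulation

Now let $\mathcal X$ be any feature set and $\mathcal F$ any nonempty class of functions $\mathcal X\to[0,1]$. On reaching a state $s$, the agent sees a feature $x(s,a)\in\mathcal X$ and an offset $o(s,a)\in[-1,1]$ for each action. For bounded $g:\mathcal X\to\mathbb R$, define
$$Q_g(s,a):=o(s,a)+g(x(s,a)),\qquad V_g(s):=\max_aQ_g(s,a).$$
For example, $o$ may be a known one-step payoff and $x$ a post-decision state. Section 3 corresponds to $x(s,a)=(s,a)$ and $o=0$.

We drop Assumption 1. The average reward *certified* by $f$, and by the class, is
$$r(f):=\inf_{s,a}\,[H(Q_f)-Q_f](s,a)\le1,\qquad r(\mathcal F):=\sup_{f\in\mathcal F}r(f).$$
By telescoping, the greedy policy of $Q_f$ has average reward at least $r(f)$. Let $n_{\rm cert}(\epsilon)$ be the sample complexity of *all* MDPs with such features and offsets, with benchmark $r(\mathcal F)$.

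**Definition 2.** *The tropical rank $\mathrm{trk}_\epsilon(\mathcal F)$ at scale $\epsilon$ is the supremum of all $k$ for which there are $f_1,\dots,f_k\in\mathcal F$, $x_1,\dots,x_k\in\mathcal X$ and $b_1,\dots,b_k\in\mathbb R$ with*
$$f_i(x_i)-b_i>f_i(x_j)-b_j+\epsilon\qquad\text{for all }i\ne j. \tag{4.1}$$

One may view hypotheses as buyers, features as goods and $b_j$ as prices. Then (4.1) says that $k$ buyers strictly prefer $k$ different goods. At $\epsilon=0$ this is the max-plus tropical rank of the matrix $(f(x))_{f,x}$ [21, 22].

Fix a reference feature $x_0$. Let $\bar f(x):=\epsilon\lfloor(f(x)-f(x_0))/\epsilon\rfloor$ and $\bar{\mathcal F}:=\{\bar f:f\in\mathcal F\}$.

**Definition 3.** *Consider complete binary trees in which each internal node carries a feature, and its two outgoing edges carry values at least $12\epsilon$ apart. The Littlestone dimension $\mathrm{Ldim}_\epsilon(\mathcal F)$ is the supremum of the depths of such trees in which the feature-value pairs on each root-to-leaf path agree with some member of $\bar{\mathcal F}$.*

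In particular, $\mathrm{Ldim}_\epsilon(\mathcal F)\le\log_2|\mathcal F|$. Neither dimension changes when constants are added to the hypotheses.

### 4.2 Auction $Q$-Learning

Let $g_1,\dots,g_N$ be bounded functions on $\mathcal X$. For a bounded price function $b$, define the surplus of buyer $i$ and the set of buyers who nearly prefer $x$:
$$c_i(b):=\sup_x\,[g_i(x)-b(x)],\qquad D_\alpha(x;b):=\{i:\ g_i(x)-b(x)\ge c_i(b)-\alpha\}.$$
The key lemma is proved in Appendix B.1.

**Lemma 2.** *Suppose $\mathrm{trk}_\gamma(\{g_i\})\le k$ with $\gamma>0$, and let $w$ be a distribution on the buyers.*

*(a) For every bounded $b$, some $x$ satisfies $w(D_{3\gamma/2}(x;b))\ge1/(2k)$.*

*(b) For some bounded $b$, every $x$ satisfies $w(D_{2\gamma}(x;b))\ge1/(2k)$.*

Take $c_i:=c_i(b)$ from part (b). The envelope $g:=\max_i(g_i-c_i)$ is at most $b$. Therefore
$$D(x):=\{i:\ g_i(x)-c_i\ge g(x)-2\gamma\}\quad\text{satisfies}\quad w(D(x))\ge\frac1{2k}\quad\text{for all }x. \tag{4.2}$$

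Algorithm 2 uses $N$ *experts*, each of which announces a function $g_i$ before every block. For a finite class one can use the members of $\mathcal F$. Appendix B.2 constructs experts for a general class, with $\log N\le CL\log(kT/\epsilon)$.

---

**Algorithm 2:** Auction $Q$-learning

**Input:** horizon $T$, $\epsilon\in(0,1/32]$, $k=\mathrm{trk}_\epsilon(\mathcal F)$ and $L=\mathrm{Ldim}_\epsilon(\mathcal F)$. Set $m=\lceil1/\epsilon\rceil$, $\eta=1/(32km)$, $\Gamma=\eta^{-1}\log(3^LN^2T^2)+2m$ and $U=1$.

Start a run with fresh experts and weights $W_i=1/N$. The target at its $t$-th step is $\rho_t=\max\{U-\Gamma/t,\,-1\}$. Repeat the following block.

1. Let $w$ be the normalized weights. Form $g$ and $D(\cdot)$ as in (4.2), with $\gamma=26\epsilon$.
2. For $m$ steps, play $A_t\in\arg\max_aQ_g(S_t,a)$. With $D_t=D(x(S_t,A_t))$, set
$$\delta_t=R_t-\rho_t-5\epsilon+V_g(S_{t+1})-Q_g(S_t,A_t),\qquad u_t(i)=\mathbb 1\{i\in D_t\}/w(D_t).$$
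3. Multiply $W_i$ by $1+\eta\sum_tu_t(i)\delta_t$, summed over the block.

As soon as the shortfall $\sum_{j\le t}(\rho_j-R_j)$ exceeds $\Gamma$, abandon the run, set $U=\rho_t$ and start a new run.

---

### 4.3 Finite-Time Analysis

The total weight falls exponentially in the shortfall. While the target is safely below $r(f)$, the weight of an expert that tracks $f$ cannot fall far. A large shortfall therefore shows that the target was too high. Appendices B.3 and B.4 give the full proof of the second main result.

**Theorem 2.** *Let $\mathcal F$ be any class and $\epsilon\in(0,1/32]$.*

*(a) Suppose $k=\mathrm{trk}_\epsilon(\mathcal F)$ and $L=\mathrm{Ldim}_\epsilon(\mathcal F)$ are finite. In every MDP and for every $T\ge2$, Algorithm 2 with the experts of Appendix B.2 satisfies*
$$T\,r(\mathcal F)-\mathbb E\sum_{t=1}^TR_t\le100\,\epsilon T+\frac{Ck(L+1)}{\epsilon}\log^4\frac{kT}{\epsilon}.$$
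*Hence $n_{\rm cert}(101\epsilon)=\tilde{\mathcal O}(k(L+1)/\epsilon^2)$.*

*(b) Conversely,*
$$n_{\rm cert}(\epsilon)\ge c\,\frac{\mathrm{trk}_{4\epsilon}(\mathcal F)-1+\mathrm{Ldim}_\epsilon(\mathcal F)}{\epsilon^2}.$$

**Corollary 2.** *The sample complexity $n_{\rm cert}(\epsilon)$ is finite for all $\epsilon>0$ if and only if $\mathrm{trk}_\epsilon(\mathcal F)$ and $\mathrm{Ldim}_\epsilon(\mathcal F)$ are finite for all $\epsilon\in(0,1/32]$.*

The bounds do not depend on the numbers of states or actions. For a finite class, optimizing $\epsilon$ gives regret $\tilde{\mathcal O}(\sqrt{\mathrm{trk}_0(\mathcal F)\,T\log(2|\mathcal F|)})$.

**Remark 1.** *In the setting of Section 3, $\mathrm{com}_{2\epsilon}(\mathcal F)\le2k$ with $k=\mathrm{trk}_\epsilon(\mathcal F)$. Indeed, by (4.2) with $\gamma=\epsilon$, the maximum of $\sum_iw(i)u(i)(y(i)-c_i)$ over $0\le u\le2k$ with $\mathbb E_wu=1$ is a $(w,2k,2\epsilon)$-summary.*

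### 4.4 Approximation Error and Examples

If (2.1) has a bounded solution, then $H(Q_f)\ge H(Q^*)+\inf(Q_f-Q^*)\,e$. It follows that
$$r(\mathcal F)\ge r^*-\inf_{f\in\mathcal F}\mathrm{sp}(Q_f-Q^*).$$
Thus misspecification is not amplified by any dimension or mixing time. The following examples are verified directly from (4.1).

- **State aggregation.** The features in (4.1) are distinct, so $\mathrm{trk}_0\le|\mathcal X|$.
- **Maxima.** The class $\{\max_{l\le d}f^{l}:f^{l}\in\mathcal F_l\}$ has rank at most $\sum_l\mathrm{trk}_\epsilon(\mathcal F_l)$ at scale $\epsilon$. To see this, group the pairs $(f_i,x_i)$ by the index attaining the maximum at $x_i$.
- **Algebraic classes.** Let $\mathcal X$ be a $d$-dimensional vector space over any field, and suppose all nonempty sublevel sets of all hypotheses are affine subspaces. Order (4.1) by increasing price. Then $f_i(x_j)<f_i(x_i)$ for $j<i$, so the $x_i$ are affinely independent and $\mathrm{trk}_0\le d+1$. Parities of $d$ bits therefore admit regret $\tilde{\mathcal O}(d\sqrt T)$ in every MDP, although their linear span has dimension $2^d-1$.
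- **Linear classes.** For $f_\theta(x)=(1+\theta^\top x)/2$ on the unit ball of $\mathbb R^d$, take $\theta_i=x_i$ to be unit vectors with pairwise inner products at most $1/2$. This gives $\mathrm{trk}_\epsilon\ge\exp(cd)$ for $\epsilon<1/4$.

## 5 Conclusion

The commutation number determines, up to polynomial factors, when a finite class representing $Q^*$ suffices for average-reward control. Tropical rank and Littlestone dimension play this role for arbitrary classes under misspecification.

The results have three limits. They concern the reward collected along the trajectory, not the recovery of $Q^*$ at unvisited states. The algorithms are not computationally efficient in general. The lower bound of Theorem 2 uses the certified benchmark, offsets and unrestricted action sets, so exact realizability on a fixed state-action space is governed by Theorem 1 instead. We also leave open the best exponent in Theorem 1.

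## References

[1] S. Zhang, Z. Zhang, S. T. Maguluri. Finite sample analysis of average-reward TD learning and Q-learning. NeurIPS, 2021.

[2] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[3] Z. Chen, Z. Chen, N. Si, S. Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301.

[4] A. Kar, S. Chandak, R. Singh, S. Bhatnagar. Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs. arXiv:2612.38720.

[5] M. Zurek, Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

[6] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS, 2021.

[7] J. He, H. Zhong, Z. Yang. Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. ICLR, 2024.

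[8] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

[9] Y. Wang, R. Wang, S. M. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. NeurIPS, 2021.

[10] S. Dong, B. Van Roy, Z. Zhou. Simple agent, complex environment: Efficient reinforcement learning with agent states. JMLR, 2022.

[11] S. Du et al. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.

[12] Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.

[13] L. van der Laan, N. Kallus. Soft fitted Q-iteration without Bellman completeness. arXiv:2512.23927.

[14] N. Jiang et al. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

[15] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

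[16] D. Foster et al. Model-free reinforcement learning with the decision-estimation coefficient. NeurIPS, 2023.

[17] H. Liu, C.-Y. Wei, J. Zimmert. Decision making in hybrid environments: A model aggregation approach. COLT, 2025.

[18] Z. Jia et al. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

[19] T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.

[20] H. Föllmer, A. Schied. Convex measures of risk and trading constraints. Finance and Stochastics, 2002.

[21] M. Develin, F. Santos, B. Sturmfels. On the rank of a tropical matrix. *Combinatorial and Computational Geometry*, 2005.

[22] P. Butkovič. *Max-linear Systems: Theory and Algorithms*. Springer, 2010.

[23] G. Demange, D. Gale, M. Sotomayor. Multi-item auctions. Journal of Political Economy, 1986.

[24] S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.

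[25] S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. ALT, 2025.

[26] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[27] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[28] Y. H. Jung, B. Kim, A. Tewari. On the equivalence between online and private learnability beyond binary classification. NeurIPS, 2020.

[29] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.

# Appendices

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $1/\beta$ with probability at most $\beta$.

## A Proofs in Section 3

### A.1 Proof of Theorem 1(a)

Let $\rho$ be the smallest target with $\rho\ge r^*$, so that $\rho-r^*\le\epsilon/K$. Consider its run, if that run is reached.

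We have $|u_t\delta_t|\le3K$ and $|Y|\le3Km$. Hoeffding's lemma gives $\log\mathbb E_w\exp(\eta Y)\le\eta\mathbb E_wY+\eta\epsilon m/2$. Summing over the first $t/m$ blocks,
$$\sum Y(f^*)\le\sum\mathbb E_w[Y]+\frac{\epsilon t}2+\frac{\log|\mathcal F|}{\eta}. \tag{A.1}$$

Given the past and $A_t$, the variable $Z_t=u_t(f^*)\delta_t(f^*)$ has mean $u_t(f^*)(r^*-\rho)\ge-\epsilon$. By Hoeffding's lemma, the conditional mean of $\exp(-\eta Z_t)$ is at most $\exp(3\eta\epsilon/2)$. By Ville's inequality, with probability at least $1-\epsilon/2$,
$$\sum Y(f^*)\ge-\frac{3\epsilon t}2-\frac{\log(2/\epsilon)}{\eta}\quad\text{at the end of every block.} \tag{A.2}$$

Combine (A.1), (A.2) and Lemma 1. At the end of a block the shortfall is at most $4\epsilon t+\Gamma-2m$. It grows by at most $2m$ within a block, so this run is never abandoned.

On this event all targets used are at least $r^*$. There are at most $2K/\epsilon+1$ runs, and a run of length $t$ has shortfall at most $4\epsilon t+\Gamma+2$. The complementary event contributes at most $\epsilon T$ to the expected regret. Since $\Gamma\le CK^3\epsilon^{-2}\log(2|\mathcal F|/\epsilon)$, the bound follows. $\square$

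### A.2 Proof of Theorem 1(b)

Since $T<K$, some $w$ has no $(w,T,\epsilon)$-summary.

**Step 1: an infimal convolution.** For $h\in\mathbb R^{\mathcal S}$, define
$$\Lambda_h(y):=\min_{q,\,\alpha}\Big\{\alpha+\sum_sq(s)h(s)+T\,\Big\|y-\alpha e-\sum_sq(s)\mathbf V(s)\Big\|_w\Big\}, \tag{A.3}$$
where $q$ ranges over distributions on $\mathcal S$ and $\alpha$ over $\mathbb R$. Because $T\ge1$, we may restrict $\alpha$ to lie between the smallest and largest entries of $y-\sum_sq(s)\mathbf V(s)$. Hence the minimum is attained.

The objective is jointly convex in $(y,q,\alpha)$, so $\Lambda_h$ is convex. It has properties 1 and 2 of Definition 1 with constant $T$. Taking a point mass for $q$ and $\alpha=0$ gives $\Lambda_h(\mathbf V(s))\le h(s)$.

**Step 2: a fixed point modulo constants.** Let $G(h)(s):=\max_a\Lambda_h(\mathbf Q(s,a))$. The map $G$ is continuous, and $\mathrm{sp}(G(h))\le T$ by property 2. Apply Brouwer's theorem to $h\mapsto G(h)-(\min G(h))e$ on $[0,T]^{\mathcal S}$. We obtain $h$ and $\lambda\in\mathbb R$ with
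$$G(h)=h-\lambda e,\qquad\min h=0.$$
Then $\Lambda_h(\mathbf V(s))\le\max_a\Lambda_h(\mathbf Q(s,a))+\lambda$ for all $s$. By the choice of $w$, we must have $\lambda>\epsilon$.

**Step 3: the MDPs.** Let $p(\cdot|s,a)$ and $\alpha(s,a)\in[-1,1]$ attain (A.3) at $y=\mathbf Q(s,a)$. Set
$$\mathcal R_f(s,a):=f(s,a)-\sum_{s'}p(s'|s,a)V_f(s')\in[-1,1],\qquad \iota(s,a):=\sum_fw(f)\,|\mathcal R_f(s,a)-\alpha(s,a)|.$$
Step 2 gives, for all $(s,a)$,
$$\alpha(s,a)+T\iota(s,a)+\sum_{s'}p(s'|s,a)h(s')\le h(s)-\lambda. \tag{A.4}$$
Let $M_f$ have kernel $p$ and $\pm1$ rewards with mean $\mathcal R_f$, drawn independently of the next state. Then $f$ solves (2.1) with $r^*=0$. Define $M_0$ in the same way with mean reward $\alpha$. Start at a state where $h=0$.

**Step 4: coupling.** Run any algorithm in $M_0$ and $M_f$ with common randomness and maximally coupled rewards. The two trajectories differ with probability at most $\frac12\mathbb E_0\sum_t|\mathcal R_f-\alpha|(S_t,A_t)$. Their total rewards differ by at most $2T$. Averaging over $f$ and telescoping (A.4),
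$$\sum_fw(f)\,\mathbb E_f\sum_{t=1}^TR_t\le\mathbb E_0\sum_{t=1}^T(\alpha+T\iota)(S_t,A_t)\le-\lambda T<-\epsilon T.\qquad\square$$

### A.3 Proof of Proposition 1

**(a)** Restrict all vectors to the support of $w$, and let $y_1,\dots,y_{d'}$, with $d'\le d$, be an Auerbach basis of their span for $\|\cdot\|_w$. Thus the basis vectors and their coordinate functionals all have norm one. Every $y$ in the span satisfies $|y(f)|\le\|y\|_w\sum_j|y_j(f)|$.

The last sum has $w$-mean $d'$, so it is at most $d$ at some $f_0$. By the Hahn–Banach theorem, evaluation at $f_0$ extends from the span to a linear functional of norm at most $d$. This functional is a $(w,d,0)$-summary.

**(b)** The case $|\mathcal A|=1$ is trivial. Otherwise let $\tau=\epsilon/\log|\mathcal A|$ and
$$\Lambda(y):=\max\{\mathbb E_w[uy-\tau u\log u]:\ 0\le u\le\exp(1/\tau),\ \mathbb E_wu=1\}.$$
Convexity and properties 1 and 2 are immediate. On $[0,1]^{\mathcal F}$ the Gibbs density is feasible, so $\Lambda(y)=\tau\log\mathbb E_w\exp(y/\tau)$ there. Property 3 follows from $\exp(V_f(s)/\tau)\le\sum_a\exp(f(s,a)/\tau)$.

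**(c)** We adapt the features of [9]. Random sign vectors and Hoeffding's inequality give unit vectors $v_1,\dots,v_N\in\mathbb R^d$ with $|v_i^\top v_j|\le1/8$ for $i\ne j$. Let $v_0=0$, $\mathcal S=\{0,\dots,N\}$ and $\mathcal A=\{1,\dots,N\}$. Define
$$q(s,a):=\tfrac12+v_s^\top v_a\,\mathbb 1\{s\ne a\},\qquad f_i(s,a):=\tfrac18+q(s,a)\,v_a^\top v_i .$$
Then $V_{f_i}(s)=\frac18+q(s,i)$. The vectors $\mathbf Q(s,a)+e/2$ and $q(s,a)\mathbf V(a)+(1-q(s,a))\mathbf V(0)$ agree except in coordinate $a$, where they differ by at most $1$.

Let $\Lambda$ be a $(w,K,1/4)$-summary for uniform $w$, and let $\bar h=\max_s\Lambda(\mathbf V(s))$. Convexity and properties 1 and 2 give $\Lambda(\mathbf Q(s,a))\le\bar h-\frac12+K/N$. Property 3 then gives $\bar h\le\bar h-\frac14+K/N$. $\square$

## B Proofs in Section 4

### B.1 Proof of Lemma 2

**(a)** Suppose the claim fails. For each buyer $i$, choose $x_i$ with $g_i(x_i)-b(x_i)>c_i(b)-\gamma/2$. Draw an arc $i\to j$ when $i\in D_{3\gamma/2}(x_j;b)$. Every vertex has a loop, and every in-neighborhood has mass less than $1/(2k)$.

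Within any set of positive mass, the $w$-average mass of the out-neighborhoods equals that of the in-neighborhoods. So the set contains a vertex whose in- and out-neighbors in the set have total mass less than $1/k$. Select such a vertex, delete these neighbors, and repeat.

Positive mass remains after $k$ deletions, so we select $k+1$ vertices with no arcs between them. Any two of them satisfy
$$g_i(x_j)-b(x_j)<c_i(b)-\tfrac32\gamma<g_i(x_i)-b(x_i)-\gamma.$$
This contradicts $\mathrm{trk}_\gamma\le k$.

**(b)** Start from $b_0=0$. Obtain $b_{n+1}$ by lowering by $\gamma/2$ the price of every $x$ with $w(D_{2\gamma}(x;b_n))<1/(2k)$. The surpluses $c_i(b_n)$ are nondecreasing in $n$.

If the price of $x$ is lowered in round $n$, then $D_{3\gamma/2}(x;b_{n+1})\subseteq D_{2\gamma}(x;b_n)$. Otherwise $D_\alpha(x;b_{n+1})\subseteq D_\alpha(x;b_n)$ for every $\alpha$. By induction,
$$b_n(x)<0\ \Longrightarrow\ w(D_{3\gamma/2}(x;b_n))<1/(2k).$$
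By part (a), there are therefore an $x'$ with $b_n(x')=0$ and a buyer $i\in D_{3\gamma/2}(x';b_n)$. This buyer satisfies $g_i(x)-b_n(x)\le g_i(x')+3\gamma/2$ for all $x$. Hence the prices are bounded below uniformly in $n$ and $x$.

Each price is thus eventually constant. Let $b$ be the pointwise limit, so that $c_i(b_n)\uparrow c_i(b)$. For fixed $x$ and all large $n$, the sets $D_{2\gamma}(x;b_n)$ have mass at least $1/(2k)$ and decrease to $D_{2\gamma}(x;b)$. $\square$

### B.2 Experts for an Infinite Class

**Lemma 3.** *For a run of at most $T$ steps, there are $N$ experts with shared randomness and $\log N\le CL\log(kT/\epsilon)$. Before each block, expert $i$ announces a function $g_i:\mathcal X\to[-2,1]$ determined by the past, and the following hold.*

*(a) The functions announced for any block satisfy $\mathrm{trk}_{26\epsilon}(\{g_i\})\le k$.*

*(b) For every $f\in\mathcal F$, with probability at least $1-T^{-2}$, some expert $i$ satisfies*
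$$V_{g_i}(S_{t+1})-Q_{g_i}(S_t,A_t)\ge V_f(S_{t+1})-Q_f(S_t,A_t)-28\epsilon \tag{B.1}$$
*throughout all but at most $L$ of the completed blocks.*

*Proof.* Since $\mathrm{sp}(\bar f-f)\le\epsilon$, we have $\mathrm{trk}_{2\epsilon}(\bar{\mathcal F})\le k$. The members of $\bar{\mathcal F}$ take values in a common subset of $[-2,1]$ of size at most $4/\epsilon$.

**Step 1: predictors.** For $\mathcal V\subseteq\bar{\mathcal F}$, let $\dim\mathcal V$ be the largest depth of a tree in Definition 3 realized by $\mathcal V$, with $\dim\emptyset=-1$. Let $\mathcal V_{x,y}:=\{v\in\mathcal V:v(x)=y\}$. For nonempty $\mathcal V$, let $g_{\mathcal V}(x)$ be a value $y$ maximizing $\dim\mathcal V_{x,y}$. Then
$$|y-g_{\mathcal V}(x)|\ge12\epsilon\ \Longrightarrow\ \dim\mathcal V_{x,y}<\dim\mathcal V, \tag{B.2}$$
since otherwise two trees of depth $\dim\mathcal V$ could be joined at $x$.

Call $\mathcal V$ *stable* if, on any $k+1$ features, some $v\in\mathcal V$ satisfies $|v-g_{\mathcal V}|<12\epsilon$. By (B.2), an unstable class is a union of at most $4(k+1)/\epsilon$ subclasses of smaller dimension. Fix one such decomposition for each unstable class.

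**Step 2: test features.** Fix a state $s$. Apply Lemma 2(a) with the actions as goods, buyers $Q_v(s,\cdot)$, zero prices and $\gamma=2\epsilon$. The offsets do not raise the rank, because they can be absorbed into the prices in (4.1). So every finitely supported distribution on $\bar{\mathcal F}$ has an action that is $3\epsilon$-greedy with probability at least $1/(2k)$.

There are finitely many possible sets of $3\epsilon$-greedy actions. By the minimax theorem, there is a distribution $\nu_s$ on actions that gives each such set mass at least $1/(2k)$.

The *test features* of step $t$ are $x(S_t,A_t)$ and the features of $\lceil6k\log T\rceil$ actions drawn independently from $\nu_{S_{t+1}}$. These actions are not played. With probability at least $1-T^{-2}$, at every step one of them is $3\epsilon$-greedy for $\bar f$.

**Step 3: the experts.** An expert is a list of at most $L$ instructions. An instruction is either a triple (step, index of a test feature, value) or the index of a piece in a decomposition. Counting lists gives the bound on $N$.

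An expert holds a class $\mathcal V$, initially $\bar{\mathcal F}$. Before each block it does the following.

1. If its next instruction is a triple naming a test feature $x$ of the block just completed and a value $y$, it uses this instruction to replace $\mathcal V$ by $\mathcal V_{x,y}$.
2. While $\mathcal V$ is unstable, it uses its next instruction to select a piece.
3. It announces $g_{\mathcal V}$.

If $\mathcal V$ becomes empty or a required instruction is missing or invalid, the expert announces a fixed member of $\bar{\mathcal F}$ from then on.

On any $k+1$ features, each announced function is within $12\epsilon$ of a member of $\bar{\mathcal F}$. A configuration (4.1) of size $k+1$ at scale $26\epsilon$ would give one for $\bar{\mathcal F}$ at scale $2\epsilon$. This proves (a).

For (b), fix the realized run and build a list that keeps $\bar f$ in $\mathcal V$. Always select a piece containing $\bar f$. After a block with a test feature $x$ such that $|\bar f(x)-g_{\mathcal V}(x)|\ge12\epsilon$, pass to $\mathcal V_{x,\bar f(x)}$. Each instruction lowers the dimension, so at most $L$ are needed.

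In every other completed block, on the event of Step 2, we have $Q_{g_{\mathcal V}}(S_t,A_t)\le Q_{\bar f}(S_t,A_t)+12\epsilon$ and $V_{g_{\mathcal V}}(S_{t+1})\ge V_{\bar f}(S_{t+1})-15\epsilon$. Together with $\mathrm{sp}(\bar f-f)\le\epsilon$, this gives (B.1). $\square$

### B.3 Proof of Theorem 2(a)

Fix $f\in\mathcal F$ and let $r^\circ:=r(f)-100\epsilon$. It suffices to bound $\mathbb E\sum_t(r^\circ-R_t)$ uniformly in $f$. We may assume $r^\circ\ge-1$.

**Part 1: a single run.** We show that, given the history before a run, with probability at least $1-2T^{-2}$ the run is not abandoned at any step with $\rho_t\le r^\circ$. The targets within a run are nondecreasing, so we consider only the initial segment of such steps.

*Total weight.* The envelope has span at most $3$, so $\mathrm{sp}(Q_g)\le5$ and $|\delta_t|\le8$. By (4.2), $0\le u_t\le2k$ and $\mathbb E_wu_t=1$. Hence each weight is multiplied by a factor in $[\frac12,\frac32]$, and the total weight is multiplied by $1+\eta\sum_t\delta_t$.

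Greedy play gives $Q_g(S_t,A_t)=V_g(S_t)$. Since $5\epsilon m\ge5$, each completed block satisfies $\sum_t\delta_t\le\sum_t(R_t-\rho_t)$. Thus, at the end of every block,
$$\sum_iW_i\le\exp\Big(-\eta\sum_{j\le t}(\rho_j-R_j)\Big). \tag{B.3}$$

*A supermartingale.* Define
$$\xi_t:=R_t-\rho_t+V_f(S_{t+1})-Q_f(S_t,A_t)-85\epsilon .$$
Then $|\xi_t|\le8$. Given the past and $A_t$, its mean is at least $r(f)-\rho_t-85\epsilon\ge15\epsilon$.

Let $P_t(i)$ be the product of the factors $1+\eta\sum_ju_j(i)\xi_j$ over all blocks so far, including the current partial block. Each factor lies in $[\frac12,\frac32]$. One step changes the current factor from $a$ to $a+z$, where $z=\eta u_t(i)\xi_t$. We have
$$\frac1{a+z}=\frac1a-\frac z{a^2}+\frac{z^2}{a^2(a+z)}\le\frac1a-\frac{z-2z^2}{a^2}.$$
The conditional mean of $z-2z^2$ is at least $\eta u_t(i)(15\epsilon-8/m)\ge0$. So $1/P_t(i)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-T^{-2}$ we have $P_t(i)\ge1/(NT^2)$ for all $i$ and $t$.

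*The tracking expert.* Let $i$ be the expert from Lemma 3(b). The envelope satisfies $V_g\ge V_{g_i}-c_i$. If $u_t(i)>0$, then also $Q_g(S_t,A_t)\le Q_{g_i}(S_t,A_t)-c_i+52\epsilon$. Hence (B.1) implies $u_t(i)\delta_t\ge u_t(i)\xi_t$.

In each of the at most $L$ exceptional blocks, the factor of $W_i$ is at least one third of the factor of $P(i)$. Therefore $W_i\ge3^{-L}/(N^2T^2)$ at the end of every block. By (B.3), the shortfall is at most $\Gamma-2m$ there, and so at most $\Gamma$ at all times.

**Part 2: the search for the target.** There are at most $T$ runs, so Part 1 holds for all of them with probability at least $1-2/T$. We work on this event.

A run abandoned after $n$ steps has $\rho_n>r^\circ\ge-1$. So the gap $G:=U-r^\circ$ is replaced by $G-\Gamma/n>0$. In particular, $G>1/T$ at the start of every abandoned run. Initially $0\le G\le2$.

Let $\lambda:=3+\log T$. A run of length $n$ has shortfall at most $\Gamma+2$, so
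$$\sum_{t\le n}(r^\circ-R_t)\le\sum_{t\le n}\Big(\frac\Gamma t-G\Big)+\Gamma+2\le\lambda\Gamma-Gn .$$
If this sum is positive and the run is abandoned, then $\Gamma/n>G/\lambda$. The gap is then multiplied by at most $1-1/\lambda$, which can happen at most $1+\lambda\log(2T)$ times.

Including the last run, the total is at most $(2+\lambda\log(2T))\lambda\Gamma$. The complementary event contributes at most $4$ to the expectation. Finally, $\Gamma\le Ck(L+1)\epsilon^{-1}\log(kT/\epsilon)$. $\square$

### B.4 Proof of Theorem 2(b)

All rewards below take values $\pm1$. The KL divergence between two such variables with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. If a dimension is infinite, apply the corresponding argument to arbitrarily large finite values.

**Part 1: tropical rank.** Let $\Delta=4\epsilon$, and take a configuration (4.1) of size $k\ge2$ at scale $\Delta$. Its prices differ by less than $1$. Use one state, and give action $j$ the feature $x_j$ and the offset $\min_lb_l-b_j$. In instance $i$, action $j$ has mean reward $-\Delta\,\mathbb 1\{j\ne i\}$. By (4.1), $r(f_i)=0$.

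Let $T=\lfloor k/(16\Delta^2)\rfloor$. In the reference instance where all means are $-\Delta$, some action $i$ is played at most $T/k$ times in expectation. The KL divergence from this instance to instance $i$ is at most $1/16$.

By Pinsker's inequality, the expected fraction of plays of $i$ in instance $i$ is at most $\frac12+\sqrt{1/32}<\frac34$. So (2.2) fails, and $n_{\rm cert}(\epsilon)\ge k/(256\epsilon^2)$.

**Part 2: Littlestone dimension.** Let $\Delta=6\epsilon$ and $q=\lfloor1/(384\epsilon^2)\rfloor\ge2$. Take a tree of depth $L\ge1$ and a uniformly random path $\sigma\in\{\pm1\}^L$, where $+1$ denotes the edge with the larger value. Let $\bar f$ realize this path.

The MDP moves deterministically through states $1,\dots,qL$, arranged in $L$ stages of $q$ states. Let $x$ be the feature at the $j$-th node of the path and $y^+$ its larger edge value. In stage $j$ there are two actions:

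- action $0$ has feature $x_0$ and offset $0$;
- action $1$ has feature $x$ and offset $\Delta-y^+\in[-1,1]$.

State $qL+1$ is absorbing, with only action $0$ and mean reward $0$.

For a state $t$ in stage $j$, set $\tilde Q_t(a)=a\sigma_j\Delta$ and $\tilde V_t=\max_a\tilde Q_t(a)$, with $\tilde V_{qL+1}=0$. Give action $a$ the mean reward $\tilde Q_t(a)-\tilde V_{t+1}\in[-\frac12,\frac12]$. By Definition 3,
$$Q_f-f(x_0)\le\tilde Q+\epsilon,\qquad V_f-f(x_0)\ge\tilde V.$$
Hence $r(f)\ge-\epsilon$.

Condition on all signs except $\sigma_j$. The features and offsets seen through stage $j$ do not depend on $\sigma_j$. Before any action in that stage, at most $q$ observed rewards depend on it, and each mean changes by $\Delta$. The KL divergence between the two laws of the history is at most $\frac43q\Delta^2\le\frac18$, so their total variation distance is at most $\frac14$.

It follows that $\mathbb E\tilde Q_t(A_t)\le\Delta/8$, whereas $\mathbb E\tilde V_{t+1}=\Delta/2$ for $t<qL$. At horizon $T=qL-1$, the expected average reward is therefore at most $-3\Delta/8<-2\epsilon$. So (2.2) fails for some $\sigma$, and $n_{\rm cert}(\epsilon)\ge qL$.

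Averaging the bounds of the two parts completes the proof. $\square$
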